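# On the Complexity of Minimax Signal Detection Under Band Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—Minimax detection of one out of $N$ known signals is studied when the conditional density of each sample, given the past, lies in a band selected by the current letter of the signal. A dichotomy is proven for every fixed finite family of disjoint, nondegenerate bands with positive lower bounds that satisfies two integrability conditions. If the pairwise least favorable densities can be chosen consistently, one likelihood rule is exactly minimax for all signal sets. Otherwise, for some $c>0$, it is PSPACE-hard to decide whether the minimax error probability is below $N^{-c}$ or above $1-N^{-c}$. If, in addition, one-way functions secure against polynomial-size circuits exist, there are signal sets whose minimax error is below $N^{-c}$ while every polynomial-size detector has worst-case error above $1-N^{-c}$. The hard signal sets vary over time. They already exist for three signal levels in $\varepsilon$-contaminated Gaussian noise.

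**Index Terms**—Robust detection, band model, least favorable distributions, multiple hypotheses, computational complexity.

## I. Introduction

Least favorable distributions are what makes robust detection practical. For two hypotheses, Huber [2], Huber and Strassen [3], and Kassam [4] showed that a likelihood ratio test between two fixed densities is minimax for all thresholds and sample sizes. Robustness then adds nothing to the cost of running a detector.

Much less is understood for multiple hypotheses. Fauß and Zoubir [1] developed their algorithms for minimizing convex functionals under band constraints as the inner step in the design of such tests. In the full design [6], the functional is itself defined by a recursion over the vector of likelihoods. Tabulating this recursion takes effort exponential in the number of hypotheses. The question is when this nested optimization can be avoided, either exactly or approximately.

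This paper answers the question for the detection of known signals. A finite family of bands is fixed, subject to the regularity conditions in Section II, and a signal is a word that names one band for each sample. The family is called *compatible* if one density can be selected from each band such that every two of them form a least favorable pair. The results are as follows.

- For a compatible family, the likelihood rule for the selected densities is minimax for every signal set and every prior.
- For an incompatible family, it is PSPACE-hard to distinguish signal sets with minimax error near zero from those with minimax error near one.
- For an incompatible family, and assuming one-way functions secure against circuits, some signal sets can be detected almost perfectly, although every polynomial-size detector fails almost always. Unlimited design time does not help.

The three Gaussian bands used as an example in [1] are incompatible. In all three statements the signals are listed explicitly, so the problem without uncertainty is solved by comparing $N$ likelihoods.

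It is known that least favorable distributions need not exist for multiple hypotheses [7], [8]. This does not exclude efficient minimax detectors of another form. Combining pairwise tests, as in [9], is efficient and loses at most a factor of order $N$ in the maximal error. The third result shows, under its assumptions, that a polynomial loss is unavoidable. Computational barriers in robust classification were obtained in [10], [11], where the hard structure is built into the class distributions. Here the nominal model can be white Gaussian noise, and the adversary can only bias samples before they are drawn.

The proof of the second result adapts the probabilistically checkable debates of Condon, Feigenbaum, Lund, and Shor [12], including their device of restating the history; see also [13]. Those works assume fair coins, which the band model does not supply. Interactive proofs with imperfect coins were studied in [14]. The masking in Section V is modeled on zero-knowledge proofs [20], and Lemma 6 combines information-spectrum bounds [23] with expander walks [24]. The main new steps are a local-to-global property of bands and a way to obtain memory and coins from any incompatible regular family.

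Sections II and III introduce the model and the problem, and Section IV states the results. The construction behind the hardness theorems is given in Section V, followed by examples in Section VI and conclusions in Section VII. Proofs are collected in the appendices.

*Notation:* Integrals are taken with respect to $\mu$, and relations between functions hold almost everywhere. Logarithms are natural, $\oplus$ is addition modulo two, and $\operatorname{avg}$ denotes an average. Distances between bit strings are relative Hamming distances. Implicit constants never depend on the size parameter $n$, which is assumed to be sufficiently large.

## II. The Density Band Model

Let $\mu$ be a $\sigma$-finite measure on a sample space $\mathcal X$, and let $\mathcal A$ be an alphabet of $M\ge2$ letters. Each letter $a$ has a band
$$\mathcal P_a=\Big\{p:\ p_a'\le p\le p_a'',\ \int p=1\Big\}.$$
The family is fixed and is assumed throughout to be *regular*, meaning that:

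- **(R1)** The sets $\mathcal P_a$ are pairwise disjoint, $p_a'>0$, and $\int p_a'<1<\int p_a''$.
- **(R2)** Either all $p_a''$ are integrable, or all are identically infinite. The latter is the $\varepsilon$-contamination model.
- **(R3)** For some $\kappa\in(0,1]$ and all $a\ne b$, there are $p_a\in\mathcal P_a$ and $p_b\in\mathcal P_b$ with $\int p_b^{1+\kappa}p_a^{-\kappa}<\infty$.

Write $[f]_a=\min\{p_a'',\max\{f,p_a'\}\}$. Following [5], a pair $(q_a,q_b)\in\mathcal P_a\times\mathcal P_b$ is called *least favorable* if
$$q_a=[\lambda_{ab}q_b]_a,\qquad q_b=[\lambda_{ba}q_a]_b \tag{1}$$
for some $\lambda_{ab},\lambda_{ba}\in(0,\infty)$. The next lemma collects facts that are essentially classical [2]–[5].

**Lemma 1 (Two Bands).** Let $a\ne b$.

(a) A least favorable pair exists.

(b) Its ratio $\ell_{ab}=q_b/q_a$ is stochastically largest over $\mathcal P_a$ under $q_a$, and stochastically smallest over $\mathcal P_b$ under $q_b$.

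(c) The least favorable pairs are exactly the maximizers of $\int\sqrt{p_ap_b}$. They all have the ratio $\ell_{ab}$, and every feasible pair with this ratio satisfies (1) with the same constants.

(d) $\int q_b\ell_{ab}^{\kappa}<\infty$.

A proof is included in Appendix A. The family is *compatible* if there are $q_a\in\mathcal P_a$, $a\in\mathcal A$, such that all pairs $(q_a,q_b)$ are least favorable. Equivalently, $\sum_{a\ne b}\int\sqrt{p_ap_b}$ attains the sum of the pairwise maxima. Compatibility is thus a statement about single-sample problems of the type solved in [1].

## III. Problem Formulation

For a word $s\in\mathcal A^T$, let $\mathcal P(s)$ be the set of distributions of $(X_1,\dots,X_T)$ under which the conditional density of each $X_t$, given the earlier samples, lies in $\mathcal P_{s(t)}$. This is the uncertainty model of [6], with a clock as the state.

A *signal set* is a list $s_1,\dots,s_N\in\mathcal A^T$. For a possibly randomized detector $\delta$ and a positive prior $\pi$, define
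$$e_j(\delta)=\sup_{P\in\mathcal P(s_j)}P(\delta\ne j),\qquad R(\delta)=\sum_j\pi_je_j(\delta),\qquad R^*=\inf_\delta R(\delta).$$
The prior is uniform unless stated otherwise. For finite $\mathcal X$, the minimax theorem identifies $1-R^*$ with the minimum of the convex functional $\int\max_j\pi_jp_j$ over the feasible joint densities. Backward induction evaluates this minimum through $T$ nested levels of the problem in [1].

A detector has *size* at most $m$ if it quantizes each sample to at most $m$ bits and then applies a randomized Boolean circuit with at most $m$ gates. The quantizers are arbitrary measurable functions and may depend on $t$. The detector may depend on the signal set in any way.

## IV. The Dichotomy

**Theorem 1 (Compatible Bands).** Let the family be regular and compatible, with densities $(q_a)$. For any signal set and prior, let $Q_j$ have density $\prod_tq_{s_j(t)}(x_t)$. Let $\delta^*$ be the maximum a posteriori rule for $Q_1,\dots,Q_N$, with ties resolved in favor of the smallest index. Then
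$$e_j(\delta^*)=Q_j(\delta^*\ne j)\quad\text{for all }j,$$
so that $\delta^*$ is minimax. For the uniform prior, risk at most $R^*+\epsilon$ is achieved by a detector of size polynomial in $N$, $T$, and $1/\epsilon$.

Theorem 1 extends Huber's argument and is proven in Appendix A. In particular, $R^*$ is the Bayes error of known product distributions and can be estimated by simulation. The main results are the following two converses.

**Theorem 2 (Hardness of the Minimax Error).** Let the family be regular and incompatible. There are $c>0$ and a polynomial-time algorithm that maps each quantified Boolean formula $\psi$ to a signal set with $N\ge|\psi|$ signals such that:

(a) if $\psi$ is false, some detector has $\max_je_j\le N^{-c}$;

(b) if $\psi$ is true, there are $P_j\in\mathcal P(s_j)$ under which every detector has average error at least $1-N^{-c}$.

Hence, distinguishing $R^*\le1/3$ from $R^*\ge2/3$ is PSPACE-hard. It is PSPACE-complete if $\mathcal X$ is finite, $\mu$ is the counting measure, and the finite bounds are rational.

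A hard minimax value does not rule out a simple minimax detector. The next theorem does.

**Theorem 3 (Hardness of Detection).** Let the family be regular and incompatible, and assume that one-way functions secure against polynomial-size circuits exist. There are $c>0$ and signal sets indexed by $n$, with $N\ge n$ and with $N,T$ polynomial in $n$, such that:

(a) some detector has $\max_je_j\le N^{-c}$;

(b) every sequence of detectors $\delta_n$ of polynomial size has $R(\delta_n)\ge1-N^{-c}$ for all sufficiently large $n$.

Theorems 2 and 3 are proven in Appendices F and G, using the construction of the next section.

## V. Construction of Hard Signal Sets

Incompatibility yields a letter that can optimally imitate either of two groups of letters, but not both. By choosing between them, the adversary writes a bit into the data. Each competing signal amounts to a few local checks on these bits. Many competitors remain plausible only if the bits form a valid proof.

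### A. A Letter With Conflicting Imitations

Let $\mathcal G_{ab}=\{q\in\mathcal P_a:\ell_{ab}q\in\mathcal P_b\}$ be the set of densities in $\mathcal P_a$ that are least favorable against $b$.

**Lemma 2 (Local-to-Global Property).** If $\bigcap_{b\ne a}\mathcal G_{ab}\ne\emptyset$ for every $a$, the family is compatible.

The proof is given in Appendix B. From now on, the family is incompatible. By Lemma 2, there are a letter, denoted by $0$, and a minimal set $\mathcal B$ of other letters with $\bigcap_{b\in\mathcal B}\mathcal G_{0b}=\emptyset$. Split $\mathcal B$ into nonempty parts $\mathcal B_0,\mathcal B_1$ and choose
$$q^{(i)}\in\bigcap_{b\in\mathcal B_i}\mathcal G_{0b},\qquad i=0,1.$$
For $b\in\mathcal B_i$, put $\ell_b=\ell_{0b}$ and $D_b=\int q^{(i)}\ell_b\log\ell_b\in(0,\infty)$.

A *$b$-score* is a function $f$, bounded away from zero and infinity, with $\int p\log f\ge D_b$ for all $p\in\mathcal P_b$. Convex combinations of $b$-scores are $b$-scores.

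**Lemma 3 (Scores).**

(a) For all $b\in\mathcal B$ and $\epsilon>0$, some $b$-score satisfies $\int pf\le1+\epsilon$ for all $p\in\mathcal P_0$.

(b) There are $\beta\in(0,1)$ and finitely many scores for letters in $\mathcal B$ such that every $p\in\mathcal P_0$ satisfies $\int pf\le1-\beta$ for one of them.

See Appendix C for a proof. Fix $b^*\in\mathcal B_0$ and abbreviate $q=q^{(0)}$, $\ell=\ell_{b^*}$, and $D=D_{b^*}$. For independent $Y\sim\ell q$ and $Y'\sim q$, define
$$\Delta=-E\log\frac{\ell(Y)+\ell(Y')}{2\ell(Y)}. \tag{2}$$
The fraction has mean one and is not constant, so $\Delta>0$. Fix $\alpha>0$ with $1+3\alpha<e^\Delta$, and a $b^*$-score $g$ with $\int pg\le1+\alpha$ on $\mathcal P_0$. Let $H_g=\max\{\sup g,1+\alpha\}$.

### B. Storing Bits

A *cell* consists of $k$ segments of $n$ consecutive samples, where $k$ is a constant. By default, all its letters are $0$. A *probe for the value $i$* selects one position in each segment and places a letter from $\mathcal B_i$ there. Averages over probes refer to independent uniform choices of these positions and letters.

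**Lemma 4 (Cells).** For every $\epsilon\in(0,1)$, there exist

- a constant $k$,
- $b$-scores $f_{t,b}$ that depend only on the earlier samples of the segment containing $t$ and are uniformly bounded away from zero and infinity, and
- a rule that decodes one bit from the samples of a cell,

with the following property. Let the word $s$ have at most one nonzero letter per segment, and let $P\in\mathcal P(s)$. With probability $1-e^{-\Omega(n)}$,
$$\operatorname*{avg}_{\text{probes for }i}\ \prod_{(t,b)\in\text{probe}}f_{t,b}(X_t)\ \le\ \mathbf 1\{i\text{ is the decoded bit}\}+\epsilon,\qquad i=0,1. \tag{3}$$

Lemma 4 is also proven in Appendix C.

### C. Scripts and Queries

A *script* is an ordered list of bit variables $w_u$, a nonempty subset $U$ of *coin bits*, and a list of constraints. Each constraint $C$ is a Boolean function of $r$ distinct variables. Here $r$ is constant and both lists have polynomial length. The fraction of constraints violated by $w$ is denoted by $\nu(w)$.

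A script determines a block of samples called a *frame*. For each variable $u$, in order, the frame contains two *coin samples* $X_{u,0},X_{u,1}$ if $u\in U$, then a *mask cell*, and then a *value cell*. At the end, it contains a *table cell* for each constraint $C$ and each $z\in\{0,1\}^r$. For mask bits $m_u$, the intended contents of these cells are
$$m_u,\qquad w_u\oplus m_u,\qquad C(z\oplus m_C), \tag{4}$$
where $m_C$ lists the masks of the variables of $C$. Conversely, the *decoded assignment* $w$ is obtained by adding the decoded bits of each mask cell and its value cell.

A *query* $v$ specifies a word $s_v$ on the frame that equals $0$ except in the following places.

- A *mask query* $(C,z)$ probes the mask cells of $C$ for $z$, and every table cell $(C,z')$ for $C(z'\oplus z)$.
- A *value query* $(C,z)$ probes the value cells of $C$ for $z$, and the table cell $(C,z)$ for $1$.
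- A *coin query* $(u,i,z)\in U\times\{0,1\}^2$ probes the mask cell of $u$ for $z$ and its value cell for $z\oplus i$. It also places $b^*$ at $X_{u,i}$.

The choice of probes is part of the query. Mask and value queries, in equal proportions, are called *constraint queries*. Let $D_v$ be the sum of $D_b$, and $\Pi_v$ the product of $f_{t,b}(X_t)$, over all pairs $(t,b)$ in the probes of $v$. Define a number $I_v$ and a statistic $F_v$ as follows.

| Query | $I_v$ | $F_v$ |
|---|---|---|
| constraint | $D_v+r\log2$ | $2^r\,\Pi_v$ |
| coin $(u,i,z)$ | $D_v+\log4+D-\Delta$ | $4e^{-\Delta}g(X_{u,i})\,\Pi_v$ |

A *play* is a random map that extends every assignment of the coin bits to an assignment satisfying all constraints. It is *causal* if no variable depends on later coin bits. A play defines a distribution $P_*$ of the assignment, the masks, and the samples:

1. The coin samples are independent with density $q$.
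2. Coin bit $u$ equals $i$ with probability $\ell(X_{u,i})/(\ell(X_{u,0})+\ell(X_{u,1}))$.
3. The play supplies the remaining bits, and the masks are independent and uniform.
4. A cell whose content in (4) is $i$ is filled with independent samples from $q^{(i)}$.

The distribution $P_v$ is obtained by the following changes. A mask query sets $m_C=z$, and a value query sets $m_C=w_C\oplus z$. A coin query draws $X_{u,i}$ from $\ell q$ and sets $w_u=i$ and $m_u=z$. Every probed cell then holds the value $i$ for which it is probed, and its positions with letter $b$ are drawn from $\ell_bq^{(i)}$.

**Lemma 5 (Queries).**

(a) For all $v$ and $P\in\mathcal P(s_v)$,
$$E_P\log F_v\ge I_v. \tag{5}$$
If (3) holds in all cells, then the decoded assignment $w$ and $\bar g=\operatorname{avg}_{u\in U}g(X_{u,w_u})$ satisfy
$$\operatorname*{avg}_{\text{constraint}}F_v\le1-\frac{\nu(w)}2+O(\epsilon),\qquad \operatorname*{avg}_{\text{coin}}F_v\le e^{-\Delta}\bar g+O(\epsilon). \tag{6}$$
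The implicit constants depend only on $r$ and $g$.

(b) For every play, $\Lambda_v=dP_v/dP_*$ satisfies
$$E_{P_v}\log\Lambda_v=I_v,\qquad E_{P_v}\Lambda_v^\kappa=O(1). \tag{7}$$
If the play is causal, the distribution of the samples under $P_v$ lies in $\mathcal P(s_v)$.

The proof is given in Appendix D.

### D. From Queries to Signals

**Lemma 6 (Amplification).** Fix $\gamma>0$ and $H\ge1$. Let $(s_v)_{v\in V}$ be a list of words of equal length, with $|V|\ge n$ and polynomial total size. Let each word be labeled with a number $I_v\ge0$ from a fixed finite set. One can construct in polynomial time a set of $N\ge n$ signals, each consisting of $K=\lceil\log n\rceil$ words $s_{v_1},\dots,s_{v_K}$ and a tail over $\{0,b^*\}$, with the following properties.

(a) Suppose that statistics $F_v$ with values in $[1/H,H]$ satisfy (5) and
$$P\Big(\operatorname*{avg}_{v'\in V}F_{v'}>e^{-4\gamma}\Big)\le\frac1n \tag{8}$$
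for all $v$ and $P\in\mathcal P(s_v)$. Then some detector has $\max_je_j\le n^{-\Omega(1)}$.

(b) Suppose that distributions $P_v\ll P_*$ satisfy (7). Let the frames of each signal be drawn independently from $P_{v_1},\dots,P_{v_K}$, and its tail samples independently from $q$ or $\ell q$ according to their letter. Then every detector has average success probability at most $n^{-\Omega(1)}$.

See Appendix E for a proof. Since $N$ is polynomial in $n$, these bounds are of the form $N^{-c}$. A mixture of query types with fixed rational weights is turned into a uniform list $V$ of polynomial length by repeating queries.

### E. Remarks

Theorem 2 carries over to the sequential problem that motivated [1]. Continue all signals with the letter $0$ after time $T$. The later samples can be drawn from a common density, in which case they only randomize the test. It is therefore PSPACE-hard to decide whether the error constraints of the design problem in [6] can be met, even when the Markov state is just a clock.

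The rate in Theorem 3(a) can be compared with pairwise testing. If some detector has all errors below $e$, the minimax test for any two signals has error sum at most $2e$. Choosing the signal that wins all its pairwise tests thus gives errors at most $2(N-1)e$. Under the assumptions of Theorem 3, this factor cannot be reduced to $N^{o(1)}$ by polynomial-size detectors.

The hardness theorems concern specially constructed, time-varying signals, and the exponent $c$ is not optimized. They make no claim about hypotheses that each use the same band at all times, or about models that require independent samples.

## VI. Examples

### A. Three Gaussian Bands

Let $\varphi_a$ be the unit-variance Gaussian density with mean $a/2$, for $a\in\{-1,0,1\}$. The bands used in [1] are $p_a'=0.8\varphi_a$ and $p_a''=1.2\varphi_a$. They are regular; disjointness follows by comparing tails.

As $x\to\infty$, the bounds force $\ell_{0,1}(x)\to\infty$ and $\ell_{0,-1}(x)\to0$. By (1), a compatible $q_0$ would equal both $p_0''$ and $p_0'$ for large $x$. The family is therefore incompatible. Any two of its bands fall under Theorem 1, while all three together fall under Theorems 2 and 3.

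### B. Contaminated Gaussian Noise

Let $p_a'=(1-\varepsilon)\varphi_a$ and $p_a''=\infty$, with $\varepsilon>0$ small enough for the bands to be disjoint. The explicit pairs in Appendix A show that, far in the left tail, $\lambda_{0,1}\ell_{0,1}<1$ and $\lambda_{0,-1}\ell_{0,-1}=1$. The first relation forces $q_0=p_0'$. The second forces $q_0\ge\lambda_{0,-1}p_{-1}'>p_0'$. This family is incompatible as well.

### C. A Compatible Family of Any Size

Let $\mathcal X=\mathcal A$, and choose $0<x_0<x_1$ with $x_0+(M-1)x_1=1$. Let $p_a'$ equal $x_0/2$ at $a$ and $x_1$ elsewhere, and let $p_a''=\infty$. The densities $q_a$ that equal $x_0$ at $a$ and $x_1$ elsewhere satisfy (1) with $\lambda_{ab}=x_0/x_1$. Thus, the number of letters alone does not determine the complexity.

## VII. Conclusion

For regular families of density bands, the complexity of minimax signal detection is governed by a single-sample condition. If the pairwise least favorable densities fit together, Huber's solution extends to all signal sets. If they do not, the minimax error is PSPACE-hard to approximate and, assuming one-way functions secure against circuits, some signal sets admit no efficient detector that is even close to minimax.

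## Appendix A: Proofs of Lemma 1 and Theorem 1

Call a set $O$ *tight* for $q_a\in\mathcal P_a$ if $q_a=p_a'$ on $O$, or if $q_a=p_a''$ outside $O$. In either case, $\int_Op\ge\int_Oq_a$ for all $p\in\mathcal P_a$. Finite intersections of tight sets are tight.

*Lemma 1(a).* If the upper bounds are integrable, the bands are weakly compact in $L^1$. The functional $\int\sqrt{p_ap_b}$ is concave and norm continuous, so it has a maximizer $(q_a,q_b)$. By (R1), some $\lambda\in(0,\infty)$ makes $[\lambda q_b]_a$ a density. This function is the unique pointwise maximizer of $2\sqrt{xq_b}-x/\sqrt\lambda$ over $x\in[p_a',p_a'']$. It therefore equals $q_a$. The same argument applies to $q_b$.

If the upper bounds are infinite, choose the constants such that
$$q_a=\max\{p_a',\lambda_{ab}p_b'\},\qquad q_b=\max\{p_b',\lambda_{ba}p_a'\} \tag{9}$$
are densities. Disjointness gives $\int\max\{p_a',p_b'\}>1$. Both constants are thus less than one, and (1) follows.

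*Lemma 1(b).* By (1),
$$\lambda_{ab}\ell_{ab}<1\ \Rightarrow\ q_a=p_a',\qquad \lambda_{ab}\ell_{ab}>1\ \Rightarrow\ q_a=p_a''. \tag{10}$$
Every sublevel set of $\ell_{ab}$, strict or not, is therefore tight for $q_a$. The statement for $q_b$ is symmetric.

*Lemma 1(c).* For feasible $p_a,p_b$, part (b) gives
$$2\int\sqrt{p_ap_b}\le\int p_a\ell_{ab}^{1/2}+\int p_b\ell_{ab}^{-1/2}\le2\int\sqrt{q_aq_b}.$$
Hence every least favorable pair is a maximizer, and every maximizer has the ratio $\ell_{ab}$.

Now let $(p,\ell_{ab}p)$ be feasible. The function $(\lambda_{ab}\ell_{ab}-1)(q_a-p)$ is nonnegative by (10) and has integral zero. So $p=q_a$ wherever $\lambda_{ab}\ell_{ab}\ne1$. Elsewhere, the first equation of (1) holds trivially for $(p,\ell_{ab}p)$. The second equation follows by symmetry.

*Lemma 1(d).* Let $f=\min\{\ell_{ab},H\}$, and let $Z$ be the integral in (R3). Part (b) and Hölder's inequality give
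$$\int q_bf^\kappa\le\int p_bf^\kappa\le Z^{\frac1{1+\kappa}}\Big(\int p_af^{1+\kappa}\Big)^{\frac\kappa{1+\kappa}}\le Z^{\frac1{1+\kappa}}\Big(\int q_bf^\kappa\Big)^{\frac\kappa{1+\kappa}}.$$
Thus $\int q_bf^\kappa\le Z$. Let $H\to\infty$. $\square$

*Theorem 1.* Fix $j$, $t$, and all samples other than $x_t$, and let $a=s_j(t)$. The set of $x_t$ for which $\delta^*=j$ is a finite intersection of sublevel sets of the ratios $\ell_{ab}$, where $\ell_{aa}=1$. It is therefore tight for $q_a$.

For $P\in\mathcal P(s_j)$, let $P^t$ follow $P$ up to time $t$ and $Q_j$ afterwards. Tightness gives $P^t(\delta^*=j)\ge P^{t-1}(\delta^*=j)$, and hence $P(\delta^*=j)\ge Q_j(\delta^*=j)$. Since $\delta^*$ is a Bayes rule for the $Q_j$, it is minimax.

For the size bound, add to each log-likelihood an independent offset, uniform on a grid of $\lceil N^2/\epsilon\rceil$ points in $[0,\epsilon]$. This lowers the Bayes success probability by at most $\epsilon$. Except with probability $O(\epsilon)$, the perturbed values are separated by a third of the grid spacing.

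Quantize each $\log\ell_{ab}(x_t)$ with an odd nondecreasing quantizer, and output $j$ if it wins all resulting pairwise comparisons. This event again has tight sections, so $Q_j$ minimizes its probability. By compatibility and Lemma 1(d), all log-ratios are integrable under each of the selected densities. A polynomial range and resolution therefore suffice to reproduce the perturbed decision under $Q_j$ with probability $1-O(\epsilon)$. Rescaling $\epsilon$ completes the proof. $\square$

## Appendix B: Proof of Lemma 2

Choose $q_a\in\bigcap_{b\ne a}\mathcal G_{ab}$ for each $a$. It suffices to show that $W=\ell_{12}\ell_{23}\ell_{31}$ equals one for any three letters, here named $1,2,3$. Indeed, the densities $\ell_{1b}q_1\in\mathcal P_b$ then have all the required ratios, and Lemma 1(c) applies.

Put $x_{ab}=\lambda_{ab}\ell_{ab}$. For each cyclic shift $(a,b,c)$ of $(1,2,3)$, define
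$$d_{ab}=\frac{\ell_{ab}q_a}{q_b},\qquad \theta_{ab}=\frac{\lambda_{ac}}{\lambda_{ab}\lambda_{bc}}.$$
Then
$$W=d_{12}d_{23}d_{31}=\theta_{ab}\frac{x_{ab}x_{bc}}{x_{ac}},\qquad \int(d_{ab}-1)q_b=0. \tag{11}$$

Both $q_a$ and $q_a/d_{ab}$ lie in $\mathcal G_{ab}$, and both $q_b$ and $d_{ab}q_b$ lie in $\mathcal G_{ba}$. By (10), $d_{ab}\ne1$ implies $x_{ab}=x_{ba}=1$. If $d_{ab}>1$, then $q_a>p_a'$ and $q_b<p_b''$, so (10) also gives $x_{ac}\ge1\ge x_{bc}$. For $d_{ab}<1$, these inequalities are reversed. Consequently,
$$d_{ab}>1\ \Rightarrow\ W\le\theta_{ab},\qquad d_{ab}<1\ \Rightarrow\ W\ge\theta_{ab}, \tag{12}$$
and
$$d_{ab}>1\text{ and }W=\theta_{ab}\ \Rightarrow\ x_{ab}=x_{ba}=x_{ac}=x_{bc}=1. \tag{13}$$

Call a cyclic pair *active* if $d_{ab}$ is not almost everywhere one. By (11), it then takes values on both sides of one with positive measure.

Suppose that $W>1$ on a set of positive measure, and let $\theta$ be the largest $\theta_{ab}$ among the active pairs. Wherever $W>1$, some $d_{ab}$ exceeds one. Hence $\theta>1$ and $W\le\theta$ almost everywhere. The set $E=\{W=\theta\}$ has positive measure, because it contains $\{d_{ab}<1\}$ for a maximizing pair.

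For each cyclic pair,
$$\int_E\ell_{ab}q_a\le\int_Eq_b. \tag{14}$$
This is trivial for an inactive pair. For an active pair with $\theta_{ab}<\theta$, (12) gives $d_{ab}\le1$ on $E$. If $\theta_{ab}=\theta$, it gives $d_{ab}\ge1$ outside $E$, and (11) applies.

Moreover, the three ratios are constant on $E$. At each point of $E$, the premise of (13) holds for some pair, and its conclusion determines all three ratios. Two different cyclic pairs can be written as $(a,b)$ and $(b,c)$. Both yield $x_{ba}=x_{bc}=1$ and $W=\theta$, so they determine the same values.

Multiplying the three inequalities (14) now gives $\theta\le1$, a contradiction. Thus $W\le1$. Reversing the order of the letters gives $1/W\le1$. $\square$

## Appendix C: Proofs of Lemmas 3 and 4

*Lemma 3(a).* Let $b\in\mathcal B_i$. Clip $\ell_b$ to $[1/H,H]$, and multiply it by the constant that makes the mean of its logarithm under $\ell_bq^{(i)}$ equal to $D_b$. Call the result $f^H$. The constant tends to one as $H\to\infty$. By Lemma 1(b), $f^H$ is a $b$-score and
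$$\sup_{p\in\mathcal P_0}\int pf^H=\int q^{(i)}f^H\to1.$$

*Lemma 3(b), integrable upper bounds.* Given $p\in\mathcal P_0$, choose $b\in\mathcal B$ with $\ell_bp\notin\mathcal P_b$. By Lemma 1(b), $\int\ell_bp\le1$. If the inequality is strict, put $h=0$. Otherwise, the density $\ell_bp$ violates the lower or the upper bound on a set $E$ of positive measure. Accordingly, put
$$h=\mathbf 1_E-\int_Ep_b'\qquad\text{or}\qquad h=\int_Ep_b''-\mathbf 1_E.$$
This $h$ has nonnegative mean on $\mathcal P_b$ and negative mean under $\ell_bp$.

In all cases, $f=f^He^{\tau h}$ is a $b$-score with $\int pf<1$ for small $\tau>0$ and large $H$. The weakly open sets $\{p:\int pf<1\}$ thus cover the weakly compact set $\mathcal P_0$. Take a finite subcover. The minimum of the corresponding integrals is weakly continuous, so its maximum is less than one.

*Lemma 3(b), infinite upper bounds.* By (1), each $\ell_b$ is bounded away from zero and infinity. The densities $q_{0b}=\max\{p_0',\lambda_{0b}p_b'\}\in\mathcal G_{0b}$, $b\in\mathcal B$, are not all equal. Hence $\int\max_bq_{0b}>1$.

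Partition the set $\{\max_bq_{0b}>p_0'\}$ into sets $E_b$ on which $b$ attains the maximum. On $E_b$, one has $q_{0b}=\lambda_{0b}p_b'$ and $\ell_b=1/\lambda_{0b}$. For every $p\in\mathcal P_0$,
$$\sum_b\int_{E_b}(q_{0b}-p)\ge\int\max_bq_{0b}-1>0.$$
Put $m_b=\int_{E_b}p_b'$. It follows that $\int_{E_b}\ell_bp\le m_b-\sigma$ for some $b$, where $\sigma>0$ does not depend on $p$. The $b$-score $f=\ell_b\exp(\tau(\mathbf 1_{E_b}-m_b))$ then satisfies
$$\int pf\le e^{-\tau m_b}\big(1+(e^\tau-1)(m_b-\sigma)\big).$$
For small $\tau>0$, the right-hand side is less than one for every $b$. $\square$

*Lemma 4.* Choose $k$ with $2(1-\beta/2M)^{k/2}\le\epsilon$. Then choose $\epsilon_0\le\beta/4M$ with $(1+2\epsilon_0)^k\le1+\epsilon$. For each $b$, list the $b$-scores from Lemma 3(b), together with one from Lemma 3(a) for $\epsilon_0$.

Within a segment, let $f_{t,b}$ be the mixture of the listed scores $f$ with weights proportional to $\exp(-n^{-1/2}\sum_{t'<t}f(X_{t'}))$. The regret bound for exponential weights [25, Ch. 2] states that, for every sample sequence,
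$$A_b:=\frac1n\sum_tf_{t,b}(X_t)\le\min_f\frac1n\sum_tf(X_t)+O(n^{-1/2}).$$

Let $\bar p\in\mathcal P_0$ be the average of the conditional densities at the positions with letter $0$. By Azuma's inequality, with probability $1-e^{-\Omega(n)}$, the empirical mean of every listed $f$ is at most $\int\bar pf+\epsilon_0/2$. In that event, all $A_b$ are at most $1+2\epsilon_0$, and one of them is at most $1-\beta+\epsilon_0$. Thus $\operatorname{avg}_{b\in\mathcal B_i}A_b$ is at most $1+2\epsilon_0$ for both $i$, and at most $1-\beta/2M$ for one of them.

The left-hand side of (3) is the product of these averages over the $k$ segments. Both products are at most $1+\epsilon$. For one value of $i$, at least half of the factors are small, so that product is at most $\epsilon$. Decode the cell as the value with the larger product. $\square$

## Appendix D: Proof of Lemma 5

(a) The scores depend only on earlier samples, so (5) follows from the definition of a score.

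The probes of a query lie in distinct cells and are chosen independently, so their average factorizes. By (3), the average over the mask queries of $C$ is at most $O(\epsilon)$ plus the indicator that the decoded table is the one prescribed by the decoded masks. The average over the value queries is at most $O(\epsilon)$ plus the indicator that the decoded table has entry $1$ at the decoded value bits. If both indicators are one, $w$ satisfies $C$. This gives the first bound in (6).

For a coin bit $u$, exactly one pair $(i,z)$ matches the decoded cells, and it has $i=w_u$. This gives the second bound.

(b) Let $L_v$ be the product of $\ell_b(X_t)$ over the probes. Under $P_v$, almost surely, $\Lambda_v=2^rL_v$ for a constraint query and
$$\Lambda_v=2\big(\ell(X_{u,0})+\ell(X_{u,1})\big)L_v$$
for a coin query. The boundedly many samples involved are independent under $P_v$, and $E\log L_v=D_v$. Now (7) follows from (2) and Lemma 1(d).

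For a causal play, all samples can be generated in temporal order. Given everything generated so far, each sample has a density in the required band. Its conditional density given only the earlier samples is a mixture of such densities, and hence lies in the band. $\square$

## Appendix E: Proof of Lemma 6

Choose $\lambda>0$ with $e^{-4\gamma}+\lambda H\le e^{-3\gamma}$. After repeating every word $|V|$ times, the size of $V$ is a square. A constant power of the Margulis–Gabber–Galil graph [24, Sec. 8] is then an explicit $d_0$-regular graph on $V$ whose nontrivial normalized eigenvalues have modulus at most $\lambda$. Take the power large enough that $\log d_0\ge\max_vI_v+2\gamma$.

The signals are indexed by the $N=|V|d_0^{K-1}$ walks $j=(v_1,\dots,v_K)$. Note that $\log N=O(K)$. Choose positive integers $L_j=O(K)$ such that
$$\Big|\sum_iI_{v_i}+L_jD-(\log N-\gamma K)\Big|\le\frac{\gamma K}4. \tag{15}$$
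This only requires fixed rational approximations of finitely many constants. The tail consists of $N$ disjoint slots of lengths $L_1,\dots,L_N$. Signal $j$ has the letter $b^*$ in its own slot and $0$ in all others.

(a) By Lemma 3(a), there is a $b^*$-score $f$, independent of $n$, with $(\sup_{p\in\mathcal P_0}\int pf)^{L_j}\le e^{\gamma K/2}$ for all $j$. Let $h_i(v)$ be the value of $F_v$ on frame $i$, and put
$$Z_j=\prod_{i=1}^Kh_i(v_i)\prod_{t\in\text{slot }j}f(X_t).$$
The detector outputs the first $j$ with $Z_j\ge Ne^{-2\gamma K}$, if there is one.

Let $P\in\mathcal P(s_j)$. Then $\log Z_j$ is a sum of $O(K)$ bounded terms. By (5) and (15), their conditional means add up to at least $\log N-5\gamma K/4$. By Azuma's inequality, $Z_j$ misses the threshold with probability $e^{-\Omega(K)}$.

By (8), all $h_i$ have mean at most $e^{-4\gamma}$, except with probability $K/n$. Suppose that they do. The walk operator $A$ is the averaging operator plus an operator of norm at most $\lambda$. Hence, on $L^2(V)$ with the uniform distribution,
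$$\big\|\sqrt{h_i}\,A\sqrt{h_{i+1}}\big\|\le e^{-4\gamma}+\lambda H\le e^{-3\gamma}.$$
It follows that the average of $\prod_ih_i(v_i)$ over all walks is at most $e^{-3\gamma K}$.

All slots other than $j$ carry the letter $0$. Given the frames, $\sum_{j'\ne j}Z_{j'}$ therefore has mean at most $Ne^{-5\gamma K/2}$. By Markov's inequality, some competitor reaches the threshold with probability at most $e^{-\gamma K/2}$.

(b) Let $P_j$ be the stated distribution under signal $j$. Let $\Lambda_j$ be its density with respect to the distribution with independent frames from $P_*$ and all tail samples from $q$. For every detector, even one that observes the assignments and masks,
$$\frac1N\sum_jP_j(\delta=j)\le\max_jP_j\big(\Lambda_j>Ne^{-\gamma K/2}\big)+e^{-\gamma K/2}.$$
Under $P_j$, $\log\Lambda_j$ is a sum of $O(K)$ independent terms $Y$ with $Ee^{\kappa Y}=O(1)$ and $Ee^{-Y}\le1$. By (15), its mean is at most $\log N-3\gamma K/4$. A Chernoff bound shows that the first term is $e^{-\Omega(K)}$. $\square$

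## Appendix F: Proof of Theorem 2

Two standard tools are used here and in Appendix G. The first is an explicit family of binary linear codes of polynomial length and constant relative distance $\eta\in(0,1)$ [26].

The second is the existence of *proofs of proximity* [18], [19]. For every $\zeta>0$, there are constants $r$ and $\rho>0$ and a polynomial-time algorithm with the following properties. The algorithm turns a circuit $\Phi$ into a list of constraints, each on $r$ of the input bits and some auxiliary bits. For an accepted input, auxiliary bits satisfying all constraints can be computed in polynomial time. For an input at distance more than $\zeta$ from all accepted inputs, every choice of auxiliary bits violates at least a fraction $\rho$ of the constraints. Hence the distance $d$ to the accepted inputs, taken to be one if there are none, satisfies
$$d\le\zeta+\nu/\rho. \tag{16}$$

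Several parts of an input are given *equal weight* by repeating them to a common length, with $\Phi$ checking that the copies agree. In the script, the copies are identified and the constraints are padded to $r$ distinct variables.

### 1) A protocol that tolerates bad rounds

Take $n\ge|\psi|$ of the form $2\cdot3^l$, so that $\mathbb F=\mathrm{GF}(2^n)$ has an explicit representation. The arithmetization of Shamir [15] and Shen [16] gives multivariate polynomials $A_0,\dots,A_J$ over $\mathbb F$, with $J$ and all degrees polynomial in $n$, such that:

- $A_0$ can be evaluated in polynomial time;
- $A_i(x)$ can be computed in polynomial time from $x$ and the values of $A_{i-1}$ at two points computable from $x$;
- $A_J(0)$ is the truth value of $\psi$.

A *claim of level $i$* asserts a value of $A_i$ at a point. The protocol starts from the claim $A_J(0)=1$ and runs for $nJ$ rounds. Claims are merged along curves, in the manner of [17], but are never discarded. Each round has two steps.

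1. For each level $i\ge1$ that holds a claim, let $\Gamma_i$ be the curve of least degree that passes, at fixed distinct parameters, through all points needed for the claims of that level. The prover sends a univariate polynomial $h_i$, meant to be $A_{i-1}\circ\Gamma_i$ and subject to the same degree bound. It is checked that its values reproduce all claims of level $i$.
2. A challenge $y\in\mathbb F$ is issued. For each such $i$, the claim $A_{i-1}(\Gamma_i(y))=h_i(y)$ is added.

At the end, all claims of level zero are checked directly. Each level holds at most $nJ$ claims, so all degrees are polynomial. If $\psi$ is true, the honest prover passes all checks for every sequence of challenges.

Call $y$ *bad* if some $h_i$ differs from $A_{i-1}\circ\Gamma_i$ but agrees with it at $y$. There are polynomially many bad challenges in a round, and they are determined before the challenge is issued.

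Suppose that $\psi$ is false and all checks pass. In any round, let $i\ge1$ be the lowest level holding a false claim. Then $h_i\ne A_{i-1}\circ\Gamma_i$, so a challenge that is not bad creates a false claim of level $i-1$. Level zero never holds a false claim. Therefore, the challenge is bad in all but at most $J$ of the $nJ$ rounds.

### 2) The script

For each round, the script has a block of variables for an encoding of the entire history up to that round's challenge, followed by $n$ coin bits for the challenge. All histories are padded to a common length.

The circuit $\Phi$ checks that the blocks are codewords, that they are consistent with each other and with the challenges, and that all checks of the protocol pass. The blocks together and the challenges together form two parts of equal weight. The auxiliary bits come last, and the constraints are those of the proof of proximity with $\zeta=\alpha\eta/(12H_g)$.

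Put $C_1=6H_g/(\eta\rho)$, and fix a rational $\theta\in(0,1)$ with $\theta C_1\le(1-\theta)/2$. Let $V$ consist of coin queries and constraint queries in proportions $\theta$ and $1-\theta$. The signal set is the one from Lemma 6, with the constants $\epsilon,\gamma,H$ chosen below. None of them depends on $\psi$.

### 3) True formulas

The honest prover defines a causal play. Lemmas 5(b) and 6(b) give part (b) of the theorem.

### 4) False formulas

Let $P\in\mathcal P(s_v)$ for some $v\in V$, and let $w$ be the decoded assignment. For each round $l$, decode its block of $w$ to a nearest codeword. Let $\mathcal Y_l$ consist of zero and the bad challenges for the resulting history, or of zero alone if that history is malformed. This set has polynomial size and is determined before the coin samples of round $l$ are drawn.

Suppose that an accepted input exists. A nearest one differs from $w$ in at most a fraction $2d$ of each part. In all but a fraction $4d/\eta$ of the rounds, its block is therefore the unique nearest codeword to the block of $w$. By step 1, its challenge lies in $\mathcal Y_l$ in all but a fraction $4d/\eta+1/n$ of the rounds. Hence the coin bits of $w$ are within distance
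$$6d/\eta+1/n \tag{17}$$
of $\prod_l\mathcal Y_l$. If no input is accepted, this bound is trivial.

Fix a round $l$ and $y\in\mathcal Y_l$. With at most one exception, the bounded variables $g(X_{u,y_u})$ of that round have conditional mean at most $1+\alpha$. By Azuma's inequality and a union bound, with probability $1-e^{-\Omega(n)}$ their average is at most $1+2\alpha$ for all $l$ and all $y\in\mathcal Y_l$. Together with (16) and (17), this gives
$$\bar g\le1+2\alpha+H_g(6d/\eta+1/n)\le1+3\alpha+C_1\nu(w).$$

By Lemma 4, (3) holds in all cells with probability $1-e^{-\Omega(n)}$. Then (6) and the choice of $\theta$ yield
$$\operatorname*{avg}_{v'\in V}F_{v'}\le1-\theta\big(1-e^{-\Delta}(1+3\alpha)\big)+O(\epsilon).$$
For a sufficiently small constant $\epsilon$, this is at most $e^{-4\gamma}$ for some $\gamma>0$. With $\epsilon$ fixed, the $F_v$ lie in some fixed interval $[1/H,H]$. Thus (8) holds, and Lemma 6(a) gives part (a).

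### 5) Membership in PSPACE

The argument combines local regret minimization [27] with the space-efficient use of multiplicative weights [28]. Under the additional assumptions, each band is a fixed polytope with rational vertices.

For every $j$ and every history $x_{<t}$, keep weights on the vertices of $\mathcal P_{s_j(t)}$, initially equal. In iteration $i$, the weighted averages define distributions $P_j^i\in\mathcal P(s_j)$. Let $\delta^i$ be their Bayes rule and $R^i\le R^*$ its Bayes error.

The *gain* of a vertex $p$ is the probability of $\delta^i\ne j$, given $x_{<t}$, when $X_t\sim p$ and the later samples follow $P_j^i$. Round each gain to a multiple of $\epsilon$, and multiply the weight by one plus $\epsilon$ times the rounded gain. After $\epsilon^{-2}$ iterations, the average regret at every history is $O(\epsilon)$ [25, Ch. 2].

For $P\in\mathcal P(s_j)$, the difference $P(\delta^i\ne j)-P_j^i(\delta^i\ne j)$ telescopes into $T$ terms. The $t$th term is the $P$-expectation of the difference between the gains of the two conditional densities at $X_{<t}$. Averaging over $i$ shows that a uniformly chosen $\delta^i$ has risk at most $\operatorname{avg}_iR^i+O(T\epsilon)$. Hence $\operatorname{avg}_iR^i$ approximates $R^*$ to within $O(T\epsilon)$.

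Take $1/\epsilon$ to be a large integer multiple of $T$. Each weight then has polynomially many bits and is computable in polynomial space from the weights of the previous iteration. Recomputing these on demand gives a recursion of polynomial depth. $\square$

## Appendix G: Proof of Theorem 3

By [22], the assumption yields a generator $G:\{0,1\}^n\to\{0,1\}^{3n}$ whose output polynomial-size circuits distinguish from uniform with only negligible advantage. Following Naor [21], fix $\xi\in\{0,1\}^{3n}$ that is not of the form $G(\sigma)\oplus G(\sigma')$. Call $G(\sigma)\oplus h\xi$ a *commitment* to the bit $h$. No string is a commitment to both bits.

### 1) The script

The script has four parts of equal weight, followed by the auxiliary bits:

1. an encoding of $2n$ strings $\mathsf{com}_{u,i}\in\{0,1\}^{3n}$, for $u\le n$ and $i\in\{0,1\}$;
2. coin bits $y_1,\dots,y_n$;
3. seeds $\sigma_1,\dots,\sigma_n$;
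4. flags $\phi_{u,\chi}$, for $u\le n$ and $\chi=(\chi_0,\chi_1)\in\{0,1\}^2$.

The circuit accepts if the first part is a codeword and, for each $u$, there is a bit $o_u$ such that
$$\mathsf{com}_{u,y_u}=G(\sigma_u)\oplus o_u\xi,\qquad \phi_{u,\chi}=\mathbf 1\{\chi_{y_u}=o_u\}\quad\text{for all }\chi.$$
The constraints are those of a proof of proximity, with $\zeta$ chosen below.

One further type of query is added. A *flag query* $(u,\chi,z)$ probes the mask cell of $\phi_{u,\chi}$ for $z$ and its value cell for $z\oplus1$. It has $I_v=D_v+\log4$.

### 2) An unrestricted detector

Decode the first part of $w$ to a nearest codeword. Let $h_{u,i}$ be the bit to which $\mathsf{com}_{u,i}$ commits, or zero if there is none. These bits are determined before any coin sample is drawn.

Choose $0<\tau\le\alpha/(4H_g^2)$ such that $\tau e^\Delta/2$ is rational. Note that $\tau H_g\le1$. If $\chi$ agrees with $(h_{u,0},h_{u,1})$ in exactly one coordinate $i$, put
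$$B_{u,\chi}=\exp\big(-\tau(g(X_{u,i})-1-\alpha)\big).$$
Otherwise, put $B_{u,\chi}=1$. For a flag query, define $F_v=4B_{u,\chi}\Pi_v$. Under such a query, all coin samples have the letter $0$. Hence $E\log B_{u,\chi}\ge0$, and (5) holds.

If (3) holds in all cells, the average of $F_v$ over the flag queries is at most
$$\operatorname*{avg}_u\ \frac12\sum_\chi B_{u,\chi}\phi_{u,\chi}+O(\epsilon). \tag{18}$$

Call $u$ *consistent* if $\phi_{u,\chi}=\mathbf 1\{\chi_{y_u}=h_{u,y_u}\}$ for all $\chi$. If $d<\eta/8$, a nearest accepted input contains the decoded commitments. It differs from $w$ in at most $4dn$ coin bits and $16dn$ flags. The fraction of inconsistent indices is therefore at most $20d/\eta$. For $d\ge\eta/8$, this bound is trivial.

For consistent $u$, the term in (18) equals
$$\frac12\Big(1+e^{-\tau(g(X_{u,y_u})-1-\alpha)}\Big)\le1-\frac\tau2\big(g(X_{u,y_u})-1-\alpha\big)+\tau^2H_g^2.$$
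The right-hand side is always nonnegative, and every term in (18) is at most $2e<6$. Hence
$$\operatorname*{avg}_{\text{flag}}F_v\le1-\frac\tau2(\bar g-1-\alpha)+\tau^2H_g^2+\frac{120d}\eta+O(\epsilon). \tag{19}$$

Choose $\zeta=\tau\alpha\eta/480$. Mix flag, coin, and constraint queries with weights $1$, $\tau e^\Delta/2$, and $C_2=\lceil240/(\eta\rho)\rceil$. In the weighted sum of (6) and (19), the terms in $\bar g$ cancel. By (16), the coefficient of $\nu(w)$ is nonpositive. The sum is therefore at most
$$1+C_2+\frac\tau2(1+2\alpha)+O(\epsilon).$$
The total weight is $1+C_2+\tau e^\Delta/2$, and $e^\Delta>1+3\alpha$. For a sufficiently small constant $\epsilon$, (8) thus holds with some $\gamma>0$. Lemma 6(a) gives part (a).

### 3) An attack on polynomial-size detectors

In the *real play*, the bits $h_{u,i}$ are uniform and are committed with independent uniform seeds. After the coin bits, the play reveals the seeds of the selected commitments and computes the flags and auxiliary bits. For a flag query $(u,\chi,z)$, the pair $(h_{u,0},h_{u,1})$ is instead set to $\chi$, so that $\phi_{u,\chi}=1$ for either value of $y_u$. The mask of this flag is set to $z$, and the probes are sampled as before.

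All these procedures are causal. Drawing frames and tails as in Lemma 6(b) therefore gives distributions in $\mathcal P(s_j)$.

In the *ideal play*, each unopened string $\mathsf{com}_{u,1-y_u}$ is replaced by an independent uniform string before the encoding and the auxiliary bits are computed. This play is not causal, but it satisfies all constraints. Let $P_*$ and $P_v$ now refer to the ideal play.

Lemma 5(b) gives (7) for constraint and coin queries. For a flag query, $P_v$ arises from $P_*$ by fixing $o_u=\chi_{y_u}$, fixing one mask, and changing the densities at the probes. Given the coin samples and coin bits, the two fixed bits are independent and uniform under $P_*$. Thus $\Lambda_v=4L_v$, with $L_v$ as in Appendix D, and (7) holds again. By Lemma 6(b), every detector succeeds with average probability at most $n^{-\Omega(1)}$ in the ideal experiment.

It remains to compare the two experiments. Fix the true index, the coin samples and coin bits, the bits $h_{u,i}$, the opened seeds, the unforced masks, the tail, and the randomness of the detector. For each cell and each bit that it can hold, also fix the samples that it would contain. All of these are independent of the unopened seeds, and only finitely many bits of each quantized sample need to be stored.

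The decision of a polynomial-size detector is then a polynomial-size circuit of the $Kn$ strings
$$\mathsf{com}_{u,1-y_u}\oplus h_{u,1-y_u}\xi$$
from the $K$ frames. These strings are independent outputs of $G$ in the real experiment, and independent uniform strings in the ideal one. Replacing them one at a time shows that the two success probabilities differ negligibly. Part (b) follows. $\square$
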